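# Aspen: The Exact Cost of Sampling Without Replacement in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequoia fixes the shape of its token tree in advance and draws the children of each node without replacement. This design is justified one node at a time, which leaves open what it can achieve when the verifier uses the whole tree. This paper answers that question in the i.i.d.-context model, where Sequoia's positional acceptance assumption holds exactly. For every sampler that lists the vocabulary without repetition, the best shape with $n$ nodes and the best lossless verifier generate $(1+o(1))\log n/R$ tokens per step. The constant $R$ has an explicit one-token formula, and a new construction, Aspen, attains it.

The formula reverses the usual comparison of samplers. Independent draft sequences generate $(1+o(1))\log n/D$ tokens, where $D$ is the mean KL divergence from target to draft. For a calibrated draft we prove $R\ge D$. For Sequoia's sampler the inequality is strict unless the draft is exact or always uniform on its support. We also find the exact worst case of $R$ for this sampler at each $D$, which is $D\log(1/D)+O(D)$ as $D\to0$.

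## 1 Introduction

Speculative decoding lets a small draft model propose tokens that a large target model checks in one pass, without changing the output distribution [2, 3]. Arranging the proposals in a tree increases the number that are accepted [4, 5]. Sequoia [1] contributed two design choices. It computes one tree shape offline, which suits compiled GPU graphs. It also samples siblings without replacement, so that a rejected token is never proposed again.

The second choice looks free. The first $k$ distinct values of an i.i.d. sequence include its first $k$ draws, so on a tree of depth one a repetition is pure waste. Deeper trees are different. A repeated token gives its prefix a second, independently drafted subtree. A token that is forced to differ from its sibling may spend a whole subtree on an unlikely prefix.

Existing scaling laws do not weigh these effects against each other. They treat deterministic drafts [7] or verifiers that decide one token at a time [1, 6, 8], although verifiers that read ahead can accept more [9, 10].

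This paper asks: *with the best fixed shape and the best lossless verifier, how fast is sampling without replacement, and does it still beat sampling with replacement?* There are two difficulties. An upper bound must cover every shape and every coupling of the tree with the target's text. A matching verifier must be exactly lossless while seeing the target only on the drafted tree.

- In Section 3.1, we introduce Aspen and determine the optimal scaling constant $R$ of every repetition-free sampler, for any joint law of the draft and target distributions (Theorem 3.2).
- In Section 3.2, we compare the two kinds of sampling. Under Sequoia's verification rule, sampling without replacement is always at least as good. Under the best verifier and with a calibrated draft, it is asymptotically never better, and it is strictly worse outside a degenerate case (Theorem 3.5). We then compute the worst case exactly (Theorem 3.6).

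Section 4 evaluates two solvable models. In the first, two independent sequences beat every repetition-free Sequoia tree at a budget of 128 nodes. In the second, Aspen improves Sequoia's scaling constant by an unbounded factor with the same sampler.

## 2 Background

Logarithms are natural, $H$ denotes entropy, and the vocabulary $\mathcal V$ has size $V\ge2$. After a string $x$, the target and draft have next-token distributions $P_x$ and $Q_x$. We write $P[x]$ and $Q[x]$ for the probabilities of the whole string.

As in [7], the pairs $(P_x,Q_x)$ are independent copies of a random pair $(P,Q)$ with an arbitrary law. Their collection $\omega$ is the *environment*. Put
$$D=\mathbb E\,\mathrm{KL}(P\|Q),\qquad \bar H=\mathbb E\,H(P).$$
Let $Z=(P,Q,Y)$, where $Y\sim P$ given $(P,Q)$. The triples met along a text sampled from the target are independent copies of $Z$.

### 2.1 Tree construction

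A *shape* $\mathcal T$ is a finite prefix-closed set of words of child positions. For instance, the word $(2,1)$ is the first child of the second child of the root.

Suppose a verifier works node by node and accepts the $j$-th child with average probability $p_j$. In our model it generates
$$F_p(\mathcal T)=\sum_{w\in\mathcal T}\prod_t p_{w_t}$$
tokens in expectation [1]. Sequoia maximizes this over shapes of size $n$. When $p$ is a probability vector on a finite set, the optimum is a Tunstall tree and has value $(1+o(1))\log n/H(p)$ [6, 14].

### 2.2 Tree sampling and verification

**Definition 2.1.** A *repetition-free sampler* maps a draft distribution $Q$ to a random ordering of $\mathcal V$. We write $Q^j(y)$ for the probability that token $y$ is in position $j$. Thus $\sum_yQ^j(y)=\sum_jQ^j(y)=1$.

Apply the sampler independently to every $Q_x$. Each string $x$ then has a position word $\operatorname{pos}(x)$, whose $t$-th letter is the position of $x_t$ in the ordering at $x_{<t}$. The *drafted tree* of shape $\mathcal T$ is $\{x:\operatorname{pos}(x)\in\mathcal T\}$.

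**Definition 2.2.** A *verifier* sees the drafted tree and $(P_x,Q_x)$ at its nodes. It outputs a drafted string followed by one more token. It is *lossless* if, in every environment, its output continued by the target has the law of the target's text. For a given sampler, $G^*(n)$ is the supremum of the expected output length over shapes with at most $n$ nodes and lossless verifiers.

**Sequoia:** The sampler draws from $Q$ without replacement, then lists the tokens outside the support in uniform order. The verifier keeps a residual distribution, initially $P$, and tests the children in turn. It accepts a child with probability $\min(1,\text{residual}/\text{proposal})$. After a rejection, the residual becomes the normalized positive part of residual minus proposal.

**SpecInfer:** In the version compared in [1], the same verifier is applied to children drawn from $Q$ with replacement.

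**Top-$k$ sampling:** Listing tokens by decreasing draft probability is also repetition-free. So is any list of $V$ tokens with Sequoia's *cover property*, which requires that one of them be accepted whatever $P$ is.

**Independent sequences:** Here $K$ sequences of length $\ell$ are drawn independently from the draft model. Repeated prefixes are charged every time they occur. We write $G^{\rm ind}(n)$ for the best expected output length over lossless verifiers and over $K,\ell$ with $1+K\ell\le n$.

## 3 Aspen

Section 3.1 presents the construction and its optimality. Section 3.2 compares sampling with and without replacement.

### 3.1 Tree construction and verification

#### 3.1.1 Algorithm

Aspen carries importance weights down many branches and makes one selection at the end. Its parameters are a trunk depth $\ell_0$, a block length $m$, a codebook $A\subseteq[V]^m$, a number of blocks $k$, and a tolerance $\varepsilon\in(0,1/2)$.

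**Shape.** An *anchor* is any word of length $\ell_0$ followed by fewer than $k$ blocks of length $m$, at most $2\varepsilon k$ of which lie outside $A$. The shape consists of all prefixes of words formed by appending one arbitrary block to an anchor.

**Weights.** For a string $x$ and a block $b\in\mathcal V^m$, let $P[b\mid x]$ be the target probability of $b$ after $x$. Let $E(x,b)$ be the event that the last $m$ letters of $\operatorname{pos}(xb)$ form a word of $A$. Given $\omega$, it has probability
$$C(b\mid x)=\sum_{w\in A}\prod_{t=1}^m Q^{w_t}_{xb_{<t}}(b_t).$$
Call $b$ *good* after $x$ if $C(b\mid x)\ge2P[b\mid x]>0$, and *bad* otherwise. Define
$$a(x,b)=\begin{cases}\mathbf 1_{E(x,b)}\,P[b\mid x]/C(b\mid x)&\text{if $b$ is good},\\ P[b\mid x]&\text{if $b$ is bad}.\end{cases}$$
If $\operatorname{pos}(x)$ is an anchor, these numbers can be computed from the drafted tree.

> **Algorithm 1: Aspen verification**
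>
> 1. Set $\mathcal F=\mathcal V^{\ell_0}$, with weights $\mu(x)=P[x]$.
> 2. For $i=0,\dots,k-1$, visit in lexicographic order each $x\in\mathcal F$ of length $\ell_0+im$ whose position word is an anchor. If the *guard*
> $$\textstyle\sum_{x'\in\mathcal F}\mu(x')+V^m\mu(x)\le1+\varepsilon$$
> holds, replace $x$ by all strings $xb$, with weights $\mu(xb)=\mu(x)a(x,b)$.
> 3. Select $x\in\mathcal F$ with probability $\mu(x)/(1+\varepsilon)$. With the remaining probability, let $x$ be the empty string.
> 4. Return $xy$, where $y\sim P_x$.

If $\bar H=0$, the target's text is determined by $\omega$. In that case Aspen simply follows the text through a shape made of typical position words.

#### 3.1.2 Theoretical Results

**Definition 3.1.** Let $\xi_j=Q^j(Y)/P(Y)$. For $\lambda>0$ and a probability vector $\pi$ on $[V]$, put
$$\psi(\lambda,\pi)=\begin{cases}-\mathbb E\log\sum_j\pi_j\,\xi_j^{\lambda}&\lambda\le1,\\[2pt]-\lambda\,\mathbb E\log\sum_j\pi_j^{1/\lambda}\,\xi_j&\lambda\ge1.\end{cases}$$
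The *rate* of the sampler is $R=\sup_{\lambda>0}\inf_\pi\psi(\lambda,\pi)$.

**Theorem 3.2** (proof in Appendix C.1). *For every law of $(P,Q)$ and every repetition-free sampler,*
$$\lim_{n\to\infty}\frac{\log n}{G^*(n)}=R.$$
*Aspen is lossless and, with suitable parameters, attains this limit. If $\bar H=0$, then $R$ is the entropy of $(\mathbb E\xi_j)_j$. If $\bar H>0$, then*
$$R=\inf\big\{I(W;Z)+\max(\Delta,0)\ :\ \Delta<H(W\mid Z)\big\},\qquad\Delta=-\mathbb E\log\xi_W,\tag{1}$$
*where $W$ ranges over random positions jointly distributed with $Z$.*

Formula (1) shows where the budget goes. Per token, the shape spends $I(W;Z)$ nats to contain position words that suit the text. It spends $\max(\Delta,0)$ more on repeated attempts to draft that text. The constraint says that only $H(W\mid Z)$ nats of distinct attempts exist.

With replacement, every position has law $Q$, so more attempts are always available at $\Delta=D$. Without replacement, more attempts require later positions, whose laws are distorted.

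### 3.2 Sampling with and without replacement

#### 3.2.1 Baselines

We use two baseline facts. Both follow from standard arguments, which we give in Appendix C.2. The first confirms the reasoning behind Sequoia.

**Proposition 3.3.** *For all $P$, $Q$ and $k\le V$, Sequoia rejects all of its first $k$ children with probability at most that of SpecInfer. For every $n$, the best Sequoia tree generates at least as many tokens in expectation as the best SpecInfer tree.*

The second is a version of the principle that simulating $\ell$ target tokens takes about $e^{\ell D}$ draft samples [15, 16].

**Proposition 3.4.** *If $0<D<\infty$, then $G^{\rm ind}(n)=(1+o(1))\log n/D$.*

Therefore $G^{\rm ind}(n)/G^*(n)\to R/D$.

#### 3.2.2 Theoretical Results

The draft is *calibrated* if $\mathbb E[P\mid Q]=Q$. This holds whenever $Q$ is the best log-loss predictor of the target's token from the information available to the draft.

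Let $k_0$ be the largest $k$ such that, almost surely, $Q$ is uniform on some set of at least $k$ tokens. If there is no such $k$, put $k_0=1$.

**Theorem 3.5** (proof in Appendix C.3). *Suppose the draft is calibrated.*

1. *Every repetition-free sampler has $R\ge D$.*
2. *For Sequoia's sampler, $R=D$ if and only if $D\le\log k_0$. In particular, $R>D$ whenever $D>0$ and $Q$ is non-uniform on its support with positive probability.*
3. *If $D>0$ and $\max_yQ(y)$ has essential supremum $1$, then there is $c>0$ such that every repetition-free sampler has $R\ge D+c$.*

Part 2 applies even when $Q$ is the same at every prefix, so the loss is not only a failure to adapt to the draft's confidence. Part 3 shows that if an imperfect draft can be arbitrarily confident, no ordering with the cover property scales optimally on a fixed shape.

The loss comes from combining Sequoia's two design choices. Independent sequences have a fixed shape and attain $D$. Merging their equal prefixes gives a tree with distinct siblings and a random shape, which also attains $D$.

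Our last result drops calibration and finds the worst case. Let $h_i=1+\frac12+\dots+\frac1i$, with $h_0=0$, and define
$$\Phi(d)=\inf_{\Lambda>1}\Big\{\Lambda d+\log\sum_{i\ge0}e^{-\Lambda h_i}\Big\}.$$

**Theorem 3.6** (proof in Appendix C.4). *For Sequoia's sampler and every $0<d<\infty$, the supremum of $R$ over all finite vocabularies and all laws with $D=d$ is $\Phi(d)$. Moreover, $\Phi(d)\le d+\log(1+d)+1$, and $\Phi(d)=d\log(1/d)+O(d)$ as $d\to0$.*

## 4 Evaluation

We evaluate two calibrated models with $V=2$. All numbers come from closed-form expressions.

### 4.1 The cost of the sampler

With probability $1-\theta$, both models put all their mass on token 1. With probability $\theta$, the draft is uniform and the target is a point mass on a uniformly chosen token. Then $D=\theta\log2$ and $\bar H=0$.

Under any repetition-free sampler, the target's token is in each position with probability at least $\theta/2$. Hence $R\ge H(1-\theta/2,\theta/2)$, with equality for Sequoia's sampler, and
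$$R/D\ge\tfrac12\log_2(2/\theta).$$
So the order $D\log(1/D)$ of Theorem 3.6 also occurs for calibrated drafts.

The reversal appears at small budgets. Take $\theta=0.1$, so that $p=(0.95,0.05)$. The text is deterministic, so no verifier exceeds $F_p$. Only the words $1^t$ with $t\le58$ contribute more than $0.05$ to $F_p$. Thus
$$G^*(128)\le\sum_{t=0}^{58}0.95^t+69\cdot0.05<22.5.$$
Two independent sequences of length 63 use 127 nodes. By inclusion–exclusion they generate
$$\sum_{t=0}^{63}\big(2\cdot0.95^t-0.925^t\big)>25.2.$$

### 4.2 The cost of the verifier

Let $Q$ be uniform and let $P=(\frac12\pm\delta,\frac12\mp\delta)$ with a fair sign. Theorem 3.5 gives $R=D\sim2\delta^2$ as $\delta\to0$. Sequoia's verifier has $p=(1-\delta,\delta)$, so $H(p)/R\to\infty$.

The table lists the limit of $\log n$ divided by tokens per step, so smaller is better. The two rows have the same acceptance vector, which therefore does not determine $R$.

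| Model | Sequoia, $H(p)$ | Aspen, $R$ | Independent sequences, $D$ |
|---|---|---|---|
| Section 4.1, $\theta=0.1$ | 0.1985 | 0.1985 | 0.0693 |
| Section 4.2, $\delta=0.05$ | 0.1985 | 0.0050 | 0.0050 |

## 5 Conclusion

We determined the best scaling of fixed token trees with distinct siblings, over all lossless verifiers. Sampling without replacement helps at each single node. For a calibrated draft it nevertheless lowers the speed attainable on large trees, by a factor that can grow like $\log(1/D)$. Reaching the rate $D$ in general requires either repeated siblings or a shape that depends on the draws.

## A Limitations

**Theoretical limitations:** Contexts are i.i.d., we count tokens in one decoding step, and $V$ is fixed as $n\to\infty$. Samplers whose rule changes with the number of children, such as the greedy sampler of [11], are not covered. Among calibrated drafts, Theorem 3.6 and Section 4.1 determine the worst $R$ as $D\to0$ only up to a factor $2\log2$.

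Calibration cannot be dropped from Theorem 3.5. If $P=(1,0)$ and $Q=(q,1-q)$ with $q$ small, then $R=H(q,1-q)<\log(1/q)=D$.

**Methodological limitations:** Aspen contains complete $V$-ary subtrees, so its constants are impractical for real vocabularies. We report no experiments on language models.

## B Related Work

Sampling without replacement was proposed in [1, 12]. Hu et al. [11] study optimal verification of such samples at a single node. Block and traversal verification [9, 10] use information from several depths.

The closest results are three scaling laws. Kobus and Gündüz [6] connect Sequoia trees to Tunstall codes. They relate $H(p)$ to KL divergence through channel-simulation bounds [17, 18], whose additive constants do not vanish with $D$. Pankratov and Alistarh [7] introduce the i.i.d. model and analyze deterministic drafts. Pan [8] proves cross-entropy rates for deterministic trees and for sampled lists, with a converse for verifiers that do not read ahead. Theorem 3.2 instead optimizes over all lossless verifiers. On the empirical side, Zeng and Zanette [13] find that shared sampling noise helps more when it also chooses the tree's shape.

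Several of our tools are classical. Lemma C.1 tensorizes through Minkowski's inequality, as in hypercontractivity [22]. Lemmas C.2 and C.3 adapt rate–distortion duality and random coding [19]. Aspen uses Horvitz–Thompson weights [20], which we control by the second-moment method for cascades [21]. Coding an index by a power law, as in Appendix C.4, appears in [18].

## C Method details and theoretical results

### C.1 Proof of Theorem 3.2: Optimal scaling

We have $\sum_j\xi_j=1/P(Y)\ge1$ and $\mathbb E\xi_j\le1$. Hence $\psi$ is well defined in $(-\infty,\infty]$. Jensen's inequality at $\lambda=1$ gives $R\ge0$, and the uniform $\pi$ gives $R\le\log V$.

Let $\xi^{(1)},\xi^{(2)},\dots$ be the independent copies of $\xi$ along the target's text. For $A\subseteq[V]^\ell$, put
$$S(A)=\sum_{w\in A}\prod_{t=1}^\ell\xi^{(t)}_{w_t}.$$
This equals $\Pr(\operatorname{pos}(x)\in A\mid\omega)/P[x]$, evaluated at the first $\ell$ tokens $x$ of that text.

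#### C.1.1 Upper bound

**Lemma C.1.** *Let $\zeta^{(t)}$ be independent copies of an integrable random vector $\zeta\in[0,\infty)^B$, and let $r\ge1$. Suppose $\mathbb E\log\langle u,\zeta\rangle<-c$ for all $u\ge0$ with $\|u\|_r=1$. Then there is $s\in(0,1]$ such that, for all $\ell$ and all $A\subseteq[B]^\ell$,*
$$\mathbb E\Big(\sum_{w\in A}\prod_t\zeta^{(t)}_{w_t}\Big)^s\le\big(e^{-c\ell}|A|^{1/r}\big)^s.$$

*Proof.* The function $g_s(u)=\mathbb E[(e^c\langle u,\zeta\rangle)^s-1]/s$ is continuous in $u$. As $s\downarrow0$, it decreases to $c+\mathbb E\log\langle u,\zeta\rangle<0$. The nested open sets $\{g_s<0\}$ thus cover the compact set $\{u\ge0:\|u\|_r=1\}$, so one of them contains it. For this $s$, homogeneity gives
$$\mathbb E\langle u,\zeta\rangle^s\le e^{-cs}\|u\|_r^s\quad\text{for all }u\ge0.$$

Define $v_0=\mathbf 1_A$, and $v_t(w)=\sum_j\zeta_j^{(t)}v_{t-1}(jw)$ for $w\in[B]^{\ell-t}$. Put $u_j=\|v_{t-1}(j\,\cdot)\|_r$. Then $u$ is independent of $\zeta^{(t)}$ and $\|u\|_r=\|v_{t-1}\|_r$. The triangle inequality gives $\|v_t\|_r\le\langle u,\zeta^{(t)}\rangle$. Therefore
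$$\mathbb E\|v_t\|_r^s\le e^{-cs}\,\mathbb E\|v_{t-1}\|_r^s.$$
Iterating proves the lemma, since $v_\ell$ is the sum in question. ∎

If $R=0$, the upper bound is trivial. Otherwise fix $0<\rho<R$ and choose $\lambda$ with $\inf_\pi\psi(\lambda,\pi)>\rho$.

- If $\lambda\ge1$, apply the lemma with $\zeta=\xi$, $r=\lambda$ and $c=\rho/\lambda$.
- If $\lambda<1$, apply it with $\zeta_j=\xi_j^\lambda$, $r=1$ and $c=\rho$, and use $S(A)^\lambda\le\sum_{w\in A}\prod_t\zeta^{(t)}_{w_t}$.

In both cases there is $\gamma>0$, independent of $\ell$ and $A$, such that
$$\mathbb E\min(1,S(A))\le(|A|e^{-\rho\ell})^\gamma.$$

Take a shape with at most $n$ nodes, and let $A_\ell$ be its words of length $\ell$. Continue the output of a lossless verifier by the target. If the output has more than $\ell$ tokens, then the first $\ell$ tokens of this text form a drafted string. Given $\omega$, that event has probability at most
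$$\sum_{x\in\mathcal V^\ell}\min\big(P[x],\ \Pr(\operatorname{pos}(x)\in A_\ell\mid\omega)\big).$$
The mean of this sum is $\mathbb E\min(1,S(A_\ell))$. Summing over $\ell$,
$$G^*(n)\le\sum_{\ell\ge0}\min\big(1,(ne^{-\rho\ell})^\gamma\big)\le\frac{\log n}{\rho}+O(1).$$
Hence $\liminf\log n/G^*(n)\ge R$.

#### C.1.2 Choosing the codebook

Assume $\bar H>0$ until Section C.1.5. A kernel $\kappa(j\mid z)$ defines a random position $W$. Write $I=I(W;Z)$ and $J=H(W\mid Z)$, and consider only kernels with $\Delta<\infty$. Since $\xi_W\le1/P(Y)$, we have $\Delta\ge-\log V$.

Call $\rho$ *feasible* if some kernel has $\Delta<J$ and $I+\max(\Delta,0)<\rho$.

**Lemma C.2.** *Every $\rho>R$ is feasible.*

*Proof.* Let $\mathcal S$ be the set of pairs $(\sigma,\delta)$ such that $\sigma\ge I+u$ and $\delta\ge\Delta-u$ for some kernel and some $u\in[0,J]$. In the kernel, $I$ is convex, $J$ is concave and $\Delta$ is affine. So $\mathcal S$ is convex. Also $\delta\ge-2\log V$ on $\mathcal S$.

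We claim that
$$\inf_{\mathcal S}(\sigma+\lambda\delta)\le R\quad\text{for every }\lambda>0.\tag{2}$$
Take any $\pi$ with $\psi=\psi(\lambda,\pi)<\infty$.

- If $\lambda\le1$, take $\kappa(j\mid Z)\propto\pi_j\xi_j^\lambda$ and $u=0$. Then $I\le\mathbb E\log(\kappa(W\mid Z)/\pi_W)=\psi-\lambda\Delta$.
- If $\lambda>1$, take $\kappa(j\mid Z)\propto\pi_j^{1/\lambda}\xi_j$ and $u=J$. Averaging $\log\kappa(W\mid Z)$ gives $\lambda(\Delta-J)=\psi+\mathbb E\log\pi_W\le\psi-(I+J)$.

In each case $\Delta$ is finite and $(I+u)+\lambda(\Delta-u)\le\psi$. This proves (2).

Suppose $\mathcal S$ misses the open quadrant $\{\sigma<\rho,\ \delta<0\}$. By separation, there is a nonzero pair $c_1,c_2\ge0$ with $c_1\sigma+c_2\delta\ge c_1\rho$ on $\mathcal S$. The kernel $\kappa(j\mid Z)=Q^j(Y)$ has $\Delta-J=-\bar H<0$. This forces $c_1>0$, so we may take $c_1=1$.

For small $\eta>0$, all of $\mathcal S$ then satisfies
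$$\sigma+(c_2+\eta)\delta\ge\rho-2\eta\log V>R,$$
which contradicts (2). So some kernel and some $u\in[0,J]$ satisfy $I+u<\rho$ and $\Delta<u$. ∎

**Lemma C.3.** *Let $\rho$ be feasible and $\varepsilon>0$. For all large $m$, there is $A\subseteq[V]^m$ with $|A|\le2e^{m\rho}$ and $\Pr(S(A)<2)\le\varepsilon$.*

*Proof.* Fix a kernel that witnesses feasibility, and let $\pi$ be the law of $W$. For $z=(z_1,\dots,z_m)$, write $\pi(w)$, $\kappa(w\mid z)$ and $\xi(w\mid z)$ for the products over coordinates. Put each word $w$ in $A$ independently with probability
$$\iota(w)=\min(1,e^{m\rho}\pi(w)).$$
Let $\eta=\varepsilon/68$. Call $w$ *typical* for $z$ if
$$0<\kappa(w\mid z)\le\min\big\{\eta e^{m\rho}\pi(w),\ \tfrac18\iota(w)\xi(w\mid z)\big\}.$$

Evaluate these quantities at $m$ independent copies of $(Z,W)$. By the law of large numbers,
$$\tfrac1m\log\tfrac\kappa\pi\to I<\rho,\qquad\tfrac1m\log\tfrac\kappa\xi\to\Delta-J<0,\qquad\tfrac1m\log\tfrac{\kappa}{\pi\xi}\to I+\Delta<\rho.$$
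So with probability $1-o(1)$ over $z$, the typical words have $\kappa(\cdot\mid z)$-mass at least $1/2$. Fix such a $z$ and set
$$X=\sum_{w\text{ typical}}\frac{\kappa(w\mid z)}{\iota(w)}\mathbf 1\{w\in A\}.$$
Then $\mathbb EX\ge1/2$ and $S(A)\ge8X$. Only words with $\iota(w)<1$ contribute to the variance of $X$, and each contributes at most $\kappa^2/\iota\le\eta\kappa$. Chebyshev's inequality gives $\Pr(X<1/4)\le16\eta$.

For large $m$, the mean over $A$ of $\Pr(S(A)<2\mid A)$ is thus at most $17\eta=\varepsilon/4$. Also $\mathbb E|A|\le e^{m\rho}$. By Markov's inequality, both required properties hold with probability at least $1/4$. ∎

#### C.1.3 Correctness of Algorithm 1

The multipliers satisfy
$$0\le a(x,b)\le1,\qquad\mathbb E[a(x,b)\mid\omega]=P[b\mid x].\tag{3}$$
The guard therefore keeps the total weight at most $1+\varepsilon$, so step 3 is well defined.

Fix $\omega$. Let $\mathbf P_x$ be the law of $x$ followed by the target's continuation, and let $\mathbf P$ be the law of the target's text. First reveal the orderings at depths below $\ell_0$. Then give each string of length $\ell_0+im$, for $i<k$, one turn, ordered by length and then lexicographically. At the turn of $x$, reveal the orderings at all $xb'$ with $|b'|<m$.

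The decision to expand $x$ and its current weight depend only on earlier turns. By (3) and the identity $\mathbf P_x=\sum_bP[b\mid x]\mathbf P_{xb}$, the measure
$$\sum_{x\in\mathcal F}\mu(x)\mathbf P_x$$
is a martingale with finitely many steps that starts at $\mathbf P$. The continued output therefore has law $\frac1{1+\varepsilon}\mathbf P+\frac\varepsilon{1+\varepsilon}\mathbf P=\mathbf P$. So Algorithm 1 is lossless.

#### C.1.4 Expected output of Algorithm 1

Fix a feasible $\rho$ and take $A$ from Lemma C.3. Along the target's text, blocks are bad independently, each with probability $\Pr(S(A)<2)\le\varepsilon$.

For $|x|=\ell_0+im$, let $\nu(x)$ be the target probability of its first $\ell_0$ tokens times the product of its $i$ multipliers. Then $\mathbb E[\nu(x)\mid\omega]=P[x]$. Good blocks have $a\le1/2$, so
$$\beta:=\mathbb E\sum_ba(x,b)^2\le\frac{1+\varepsilon}2\le\frac34.$$
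Also $\chi:=\mathbb E\sum_yP(y)^2<1$, because $\bar H>0$. Independence across depths gives
$$\mathbb E\sum_{i\ge0}\ \sum_{|x|=\ell_0+im}\nu(x)^2=\chi^{\ell_0}\sum_{i\ge0}\beta^i\le4\chi^{\ell_0}.\tag{4}$$

**The guard rarely fails.** Consider the run that ignores the guard. Let $N_s$ be its total weight after $s$ turns, and let $N$ be the final value. Now reveal the pairs $(P_x,Q_x)$ together with the orderings. Then $N_s$ is a martingale that starts at 1, and its increment at the turn of $x$ is at most $V^m\nu(x)$ in absolute value. By (4),
$$\mathbb E(N-1)^2\le4V^{2m}\chi^{\ell_0}.$$

Let $\mathcal B$ be the event that $N_s>1+\varepsilon/2$ for some $s$, or that $V^m\nu(x)>\varepsilon/2$ for some $x$. Outside $\mathcal B$ the guard always holds, so the two runs agree. Doob's maximal inequality and (4) give
$$\Pr(\mathcal B)\le32V^{2m}\chi^{\ell_0}/\varepsilon^2.$$
Choose $\ell_0$, independently of $k$, so that $\Pr(\mathcal B)\le\varepsilon^2/2$ and $\mathbb EN^2\le2$. Then $\mathbb E[N\mathbf 1_{\mathcal B}]\le\varepsilon$ by Cauchy–Schwarz.

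**Most weight reaches the last level.** Let $x$ have length $\ell_0+km$ and at most $2\varepsilon k$ bad blocks. If $\nu(x)>0$, each good block of $x$ has its position word in $A$. Hence $x$ lies in the final set $\mathcal F$ of the unguarded run.

Whether a block is bad depends only on $\omega$. So the expected total weight of these strings equals the probability that the target's text has at most $2\varepsilon k$ bad blocks among $k$. This tends to 1 as $k\to\infty$. The expected output length is therefore at least
$$km\,\frac{1-\varepsilon-o(1)}{1+\varepsilon}.$$

**Size of the shape.** There are at most $kV^{\ell_0}2^k(2e^{m\rho})^kV^{2\varepsilon km}$ anchors. Hence
$$\log|\mathcal T|\le km\Big(\rho+2\varepsilon\log V+\frac{\log4}m\Big)+O(\log k).$$
Take $k$ as large as this bound permits for a budget of $n$ nodes. Then
$$\limsup_{n\to\infty}\frac{\log n}{G^*(n)}\le\frac{1+\varepsilon}{1-\varepsilon}\Big(\rho+2\varepsilon\log V+\frac{\log4}m\Big).$$
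Letting $m\to\infty$ and then $\varepsilon\to0$ bounds the limit superior by every feasible $\rho$. By Lemma C.2 it is at most $R$. By Section C.1.1, the limit exists and no $\rho<R$ is feasible. This also proves (1).

#### C.1.5 Deterministic targets

Suppose $\bar H=0$. The letters of the position word of the target's text are i.i.d. with law $p_j=\mathbb E\xi_j$.

Take the shape formed by the prefixes of all words of length $\ell$ whose probability is at least $e^{-\ell(H(p)+\varepsilon)}$. It has at most $(\ell+1)e^{\ell(H(p)+\varepsilon)}$ nodes. Its drafted tree contains the first $\ell$ tokens with probability $1-o(1)$. Following the text is lossless, so $\limsup\log n/G^*(n)\le H(p)$.

For $\lambda>1$, the inequalities of Jensen and Hölder give
$$\psi(\lambda,\pi)\ge-\lambda\log\sum_j\pi_j^{1/\lambda}p_j\ge-(\lambda-1)\log\sum_jp_j^{\lambda/(\lambda-1)}.$$
The right side tends to $H(p)$ as $\lambda\to\infty$, so $R\ge H(p)$. Together with Section C.1.1, this shows that the limit exists and equals $R=H(p)$. ∎

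### C.2 Proofs of the baseline results

#### C.2.1 Proof of Proposition 3.3

We use the threshold form of greedy rejection sampling [17]. The function $\phi(t)=\sum_y(P(y)-tQ(y))_+$ is convex, nonincreasing and 1-Lipschitz. So $g(t)=t+\phi(t)$ is nondecreasing. Write $g^k$ for its $k$-th iterate.

Suppose the residual is $(P-\tau Q)_+/\phi(\tau)$ and vanishes on the set $S$ of rejected tokens. Initially $\tau=0$. On the support of the residual, the proposal equals $cQ$. Here $c=1$ for SpecInfer, and $c=1/(1-Q(S))\ge1$ for Sequoia as long as $Q(S)<1$.

Put $\tau'=\tau+c\phi(\tau)$. The next child is rejected with probability $\phi(\tau')/\phi(\tau)$. The new residual has parameter $\tau'$ and vanishes at the rejected token. In particular, SpecInfer rejects $k$ times with probability $\phi(g^k(0))$.

For Sequoia, we show by induction that $k$ further rejections have probability at most $\phi(g^k(\tau))/\phi(\tau)$. If $Q(S)=1$, then $\phi$ is constant on $[\tau,\infty)$ and the bound is 1. Otherwise $\tau'\ge g(\tau)$, and the probability is at most
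$$\phi(g^{k-1}(\tau'))/\phi(\tau)\le\phi(g^k(\tau))/\phi(\tau).$$
This proves the first claim.

Let $p$ and $p'$ be the averaged acceptance vectors of SpecInfer and Sequoia, with $p'_j=0$ for $j>V$. The partial sums of $p'$ dominate those of $p$. The steps $g^j(0)-g^{j-1}(0)$ are nonincreasing and $\phi$ is convex and nonincreasing, so $p$ is nonincreasing.

We may therefore take an optimal shape for $p$ in which the subtrees $\mathcal T_j$ below each node are sorted by decreasing $F_p$. Induction and summation by parts give
$$F_{p'}(\mathcal T)\ge1+\sum_jp'_jF_p(\mathcal T_j)\ge1+\sum_jp_jF_p(\mathcal T_j)=F_p(\mathcal T).\qquad∎$$

#### C.2.2 Proof of Proposition 3.4

A string $x$ is drafted with probability at most $nQ[x]$. Apply Lemma C.1 with $B=1$, $\zeta=Q(Y)/P(Y)$ and any $0<c<D$. The argument of Section C.1.1 then gives $G^{\rm ind}(n)\le\log n/c+O(1)$.

For the lower bound, fix $\varepsilon\in(0,1)$ and put
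$$\ell=\lfloor(1-\varepsilon)\log n/D\rfloor,\qquad K=\lfloor(n-1)/\ell\rfloor,\qquad M=n^{1-\varepsilon/2}.$$
Let $L(x)=P[x]/Q[x]$, with $L(x)=\infty$ if $Q[x]=0$. Call $x$ *light* if $|x|\le\ell$ and all prefixes of $x$, including $x$, have $L\le M$. An *exit* is a string $xy$ such that $x$ is light and $xy$ is not. Every infinite text begins with exactly one exit.

Try the $K$ sequences in turn. For each exit $xy$ with $x$ a prefix of the current sequence, output $xy$ with probability
$$\frac{L(x)P_x(y)}{(\ell+1)M}.$$
These probabilities sum to at most 1. With the remaining probability, move to the next sequence. If all trials fail, output one target token from the root.

Given $\omega$, the trials are independent, and each outputs the exit $xy$ with probability $P[xy]/((\ell+1)M)$. Conditional on success, the output is thus distributed as the exit of the target's text. Hence the verifier is lossless.

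All trials fail with probability at most $\exp(-K/((\ell+1)M))\to0$. By the strong law of large numbers, the first $\ell$ target tokens are light with probability tending to 1. The expected output length is at least $(1-o(1))\ell$. Let $\varepsilon\to0$. ∎

### C.3 Proof of Theorem 3.5: The reversal

Calibration says that $Y$ has law $Q$ given $Q$. In particular, $D=\mathbb EH(Q)-\bar H$ is finite. For a probability vector $\alpha$ on $[V]$, put
$$Q^\alpha=\sum_j\alpha_jQ^j,\qquad\Gamma(\alpha)=\mathbb E\,\mathrm{KL}(Q\|Q^\alpha).$$
Since $Q^\alpha$ is a function of $Q$, we have $\mathbb E\log(P(Y)/Q^\alpha(Y))=D+\Gamma(\alpha)$.

For $\lambda\ge1$, every $\pi$ can be written as $\pi_j=\alpha_j^\lambda/\sum_i\alpha_i^\lambda$. Then
$$\psi(\lambda,\pi)=\lambda D+\lambda\Gamma(\alpha)+\log\sum_j\alpha_j^\lambda.\tag{5}$$
Taking $\lambda=1$ proves **part 1**.

**Lemma C.4.** *Let $\Gamma_0$ be lower semicontinuous with $0\le\Gamma_0\le\Gamma$. Suppose every zero $\alpha$ of $\Gamma_0$ has $H(\alpha)<D$. Then $R\ge D+c$, where $c>0$ depends only on $\Gamma_0$ and $D$.*

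*Proof.* Jensen's inequality gives $\log\sum_j\alpha_j^\lambda\ge-(\lambda-1)H(\alpha)$. By (5),
$$R-D\ge c:=\sup_{t>0}\inf_\alpha\big[\Gamma_0(\alpha)+t(D-H(\alpha))\big].$$
Suppose $c\le0$. For each integer $i\ge1$, choose $\alpha^{(i)}$ with
$$\Gamma_0(\alpha^{(i)})+(D-H(\alpha^{(i)}))/i\le1/i^2.$$
Then $\Gamma_0(\alpha^{(i)})\to0$ and $H(\alpha^{(i)})\ge D-1/i$. Any limit point is a zero of $\Gamma_0$ with entropy at least $D$, which is a contradiction. ∎

**Part 2.** The function $\Gamma$ is lower semicontinuous by Fatou's lemma. We claim that each of its zeros is supported on $[k_0]$. So suppose that $Q^\alpha=Q$ almost surely.

If $Q$ is uniform on $k$ tokens, then $Q^j$ lies outside the support of $Q$ for $j>k$. Hence $\alpha$ is supported on $[k]$.

Now suppose $Q$ has $k$ tokens in its support and is not uniform on them. Let $y$ be a most likely token. An ordering $x_1,\dots,x_k$ of the support has probability
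$$\prod_{i=1}^k\frac{Q(x_i)}{1-Q(x_1)-\dots-Q(x_{i-1})}.$$
For $2\le j\le k$, exchanging positions $1$ and $j$ is a bijection from the orderings with $x_j=y$ to those with $x_1=y$. It preserves the product of the numerators and increases no denominator. It strictly decreases a denominator when $Q(x_1)<Q(y)$.

Thus $Q^j(y)<Q^1(y)=Q(y)$. For $j>k$ we have $Q^j(y)=0$. So $Q^\alpha(y)=Q(y)$ forces $\alpha_1=1$, and the claim follows.

If $D>\log k_0$, Lemma C.4 with $\Gamma_0=\Gamma$ gives $R>D$.

If $D\le\log k_0$, let $\alpha$ be uniform on $[k_0]$. Then $\Gamma(\alpha)=0$, and for $\lambda\ge1$ the right side of (5) is $D+(\lambda-1)(D-\log k_0)\le D$. For $\lambda<1$, the point mass at position 1 gives $\psi=\lambda D\le D$. Hence $R=D$.

**Part 3.** Since $\sum_jQ^j(y)=1$, we have $Q^\alpha(y)\le\max_j\alpha_j$. Pinsker's inequality gives
$$\Gamma(\alpha)\ge\Gamma_0(\alpha):=2\,\mathbb E\Big(\max_yQ(y)-\max_j\alpha_j\Big)_+^2.$$
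The function $\Gamma_0$ is continuous and does not depend on the sampler. By hypothesis its zeros are point masses, whose entropy is $0<D$. Lemma C.4 completes the proof. ∎

### C.4 Proof of Theorem 3.6: The worst case

Write $\Xi(\Lambda)=\sum_{i\ge0}e^{-\Lambda h_i}$. This is finite exactly when $\Lambda>1$.

**Upper bound.** Under Sequoia's sampler, a token $y$ with $Q(y)=q>0$ misses the first $i$ positions with probability at most $(1-q)^i$. Hence
$$\sum_jQ^j(y)\,h_{j-1}\le\sum_{i\ge1}\frac{(1-q)^i}i=\log\frac1q.\tag{6}$$
Equality holds when $Q^j(y)$ is replaced by the geometric law $q(1-q)^{j-1}$ on $\mathbb N$.

Fix $\Lambda>1$. For $\lambda\le\Lambda$, the point mass at position 1 gives $\psi=\lambda D\le\Lambda D$.

For $\lambda>\Lambda$, take $\pi_j\propto e^{-\Lambda h_{j-1}}$ on $[V]$. Apply Jensen's inequality to the probability vector $(Q^j(Y))_j$, and then use (6):
$$\begin{aligned}\psi(\lambda,\pi)&=-\lambda\bar H-\lambda\,\mathbb E\log\sum_jQ^j(Y)\pi_j^{1/\lambda}\\&\le-\lambda\bar H+\mathbb E\sum_jQ^j(Y)\log(1/\pi_j)\\&\le-\lambda\bar H+\log\Xi(\Lambda)+\Lambda(\bar H+D)\\&\le\Lambda D+\log\Xi(\Lambda).\end{aligned}$$
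Since $\Xi\ge1$, this bound holds for $\inf_\pi\psi(\lambda,\pi)$ at every $\lambda$. Therefore $R\le\Phi(D)$.

**Lower bound.** Let $\pi_j=e^{-\Lambda h_{j-1}}/\Xi(\Lambda)$ on $\mathbb N$. The mean $\sum_j\pi_jh_{j-1}$ is continuous in $\Lambda$. It tends to $\infty$ as $\Lambda\downarrow1$ and to $0$ as $\Lambda\to\infty$. Choose $\Lambda$ so that it equals $d$. Then
$$H(\pi)=\Lambda d+\log\Xi(\Lambda)\ge\Phi(d).$$

We next write $\pi$ as a mixture of geometric laws. Let $U\in[0,1)$ be the product of the points of a Poisson process on $(0,1)$ with intensity $\Lambda\,du/(1-u)$. A Poisson process with intensity $\nu$ satisfies $\mathbb E\prod f=\exp(-\int(1-f)\,d\nu)$ for $0\le f\le1$ [23]. Hence
$$\mathbb EU^i=\exp\Big(-\Lambda\int_0^1\frac{1-u^i}{1-u}\,du\Big)=e^{-\Lambda h_i},\qquad\mathbb E\frac1{1-U}=\Xi(\Lambda).$$
Reweight the law of $U$ by the density $1/(\Xi(\Lambda)(1-U))$, and put $q=1-U$. Under the new law,
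$$\mathbb E\,q(1-q)^{j-1}=\pi_j.$$
The equality case of (6) gives $\mathbb E\log(1/q)=d$.

Now let $P$ be the point mass on token 1, and let $Q=(q,\frac{1-q}{V-1},\dots,\frac{1-q}{V-1})$. Then $D=d$ and $\bar H=0$. By Theorem 3.2, $R$ is the entropy of $(\mathbb EQ^j(1))_j$. As $V\to\infty$, each $Q^j(1)$ tends to $q(1-q)^{j-1}$. Dominated convergence and Fatou's lemma give
$$\liminf_{V\to\infty}R\ge H(\pi)\ge\Phi(d).$$

**Estimates of $\Phi$.** Since $h_i\ge\log(i+1)$, we have $\Xi(\Lambda)\le\Lambda/(\Lambda-1)$. Taking $\Lambda=1+1/d$ gives $\Phi(d)\le d+1+\log(1+d)$.

For small $d$, take $\Lambda=\log(1/d)$. Then $\Xi(\Lambda)=1+O(d)$, so $\Phi(d)\le d\log(1/d)+O(d)$. Conversely, for $d<1$ and every $\Lambda$, Gibbs' inequality gives
$$\Lambda d+\log\Xi(\Lambda)\ge\Lambda d+\log(1+e^{-\Lambda})\ge H(d,1-d)\ge d\log(1/d).\qquad∎$$
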